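# MINIMAL PAIRS: TRAINING-TIME TESTING LEARNS AT THE COMPUTATIONAL THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When data is scarcer than compute, an optimizer should be judged by how many distinct examples it needs. Training-time testing (T³) takes a temporary descent step on one example and evaluates another example's gradient at the adapted weights. Its original analysis gives a small additive gain on a task that ordinary training also learns. We prove that the same update learns tasks at the conjectured limit of polynomial-time algorithms. For even $k\ge4$, unmodified T³ from a small random initialization solves noisy $k$-XOR on $d$ tokens with $d^{k/2}\operatorname{polylog}d$ examples. It reaches the Bayes risk up to $o(1)$ and stays there under unlimited repetition. For every $k\ge3$, one run per feature and a linear readout complete any well-conditioned low-rank symmetric tensor at the same sample size. To our knowledge, these are the first guarantees at this sample size for gradient training on these problems without a spectral initialization. The temporary step lets the network compare examples that differ in one token, which turns a signal of order $k-1$ into a linear instability. An ascent step reverses this signal, and self-testing cancels the label from it.

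## 1 INTRODUCTION

Pretraining on a fixed corpus rewards any method that turns extra computation into data efficiency (Kim et al., 2025). Anonymous (2027) propose one such method, T³, and report lower validation loss in heavily tuned language-model recipes. Their controls show that the temporary step must descend and must be tested on other tokens.

Their theorem concerns a cubic neuron whose signal appears in every example. It guarantees a risk gap of order $\eta/n^2$, for radius $\eta$ and $n$ examples, at one stopping time. Self-testing also helps in that model, although it hurts in the experiments. This leaves open whether testing only refines ordinary training or gives it a new ability. We ask:

**Q1:** *How few examples can suffice when every update is tested on another example?*

We study noisy XOR and tensor completion, where a label depends jointly on $k$ tokens from a vocabulary of size $d$. About $d$ examples suffice statistically. The best polynomial-time algorithms need about $d^{k/2}$, and this exponent is conjectured to be optimal. Gradient methods have reached it only after a separate spectral computation supplies their starting point. We show that T³ reaches it from a random start (Section 3). This raises a second question:

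**Q2:** *What does the tested gradient contain that an ordinary gradient lacks?*

Call two examples a *minimal pair* if they differ in exactly one token. The temporary step writes the first example's context and label into the weights. The second example reads them back only if it shares that context. The tested gradient therefore compares the two tokens that differ (Section 4). By a birthday count, a typical token first occurs in such a comparison at $n\approx d^{k/2}$.

## 2 SETTING

### 2.1 Data and network

**Data.** Fix $k\ge3$. A *rule* is a symmetric tensor $M\in[-1,1]^{[d]^k}$. Each $k$-element set $e\subset[d]$ enters the training set independently with probability $p$. It carries an independent label $y_e\in\{\pm1\}$ with mean $M_e$. The expected sample size is $n=p\binom dk$. The training set is drawn once and reused. The risk is $R(f)=\frac12\mathbb E(y-f(e))^2$ on a fresh uniform set with a fresh label.

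**Network.** Each token has a scalar embedding, and the network multiplies them:

$$f_w(e)=\prod_{a\in e}w_a\quad(k\text{ even}),\qquad f_w(e)=w_0\prod_{a\in e}w_a\quad(k\text{ odd}).$$

For odd $k$, the weight $w_0$ belongs to a start token shared by all examples. The number of factors $q\in\{k,k+1\}$ is thus always even. The loss is $\ell_e(w)=\frac12(y_e-f_w(e))^2$. We initialize the token weights at $\sigma g$, with $g\sim\mathcal N(0,I_d)$ and $\sigma=d^{-2}$, and set $w_0=\sigma$.

On $\mathbb R^d$ we use $\langle x,z\rangle=d^{-1}\sum_ax_az_a$ and $\|x\|=\langle x,x\rangle^{1/2}$. The usual Euclidean norm is $\|x\|_2$.

### 2.2 The update

We use the update and schedule of Theorem 1 in Anonymous (2027), with optional weight decay $\lambda$. For a support example $e$ and a query example $e'$,

$$\phi_e=w-\eta\frac{\nabla\ell_e(w)}{\max\{\|\nabla\ell_e(w)\|_2,\epsilon\}},\qquad w\leftarrow w-\alpha\Big(\tfrac12\big[\nabla\ell_e(w)+\nabla\ell_{e'}(\phi_e)\big]+\lambda w\Big).\tag{1}$$

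Training repeats a fixed cycle through all ordered pairs of distinct examples. Every weight takes part in both the temporary and the permanent step. The radius $\eta\in(0,1]$ is any constant, and $\epsilon=\sigma^{q-1}$.

Limits are taken as $d\to\infty$. "With high probability" means with probability $1-o(1)$ over the data and the initialization.

## 3 RESULTS

### 3.1 T³ Solves Noisy XOR and Does Not Overfit

In noisy $k$-XOR, $M=\rho\,v^{\otimes k}$ for hidden signs $v\in\{\pm1\}^d$. A label is the product of $k$ hidden signs, flipped with probability $(1-\rho)/2$. The Bayes risk is $(1-\rho^2)/2$, and the zero predictor has risk $1/2$.

**Theorem 1 (Noisy XOR).** *Fix an even $k\ge4$ and $\rho,\eta\in(0,1]$. There are constants $c_0,C_0,C_1,C>0$ with the following property. Let $v$ be arbitrary, and let*

$$n\ge d^{k/2}(\log d)^{C_0},\qquad0<\alpha\le d^{-C_1},\qquad0\le\lambda\le c_0d^{1-k}.$$

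*With high probability there is a sign $\pm$ such that every iterate of (1) after step $Cd^{k-1}/\alpha$ satisfies*

$$\|w\mp\rho^{1/k}v\|_\infty=o(1),\qquad R(f_w)=\tfrac12(1-\rho^2)+o(1).$$

*The $o(1)$ terms are uniform over all these steps.*

T³ thus recovers every hidden sign, up to the unidentifiable global flip. It needs no projection, restart, averaging, or early stopping. With $\alpha=d^{-C_1}$ it runs in polynomial time.

For $\rho<1$, no polynomial-time algorithm is known at $n\le d^{k/2-c}$ for any $c>0$. Statistical-query and sum-of-squares lower bounds support the conjecture that none exists (Feldman et al., 2015b; Kothari et al., 2017). Under that conjecture, no efficient training method has a better data exponent on this task.

### 3.2 T³ Completes Low-Rank Tensors of Every Order

For a general rule, define the positive semidefinite operator

$$(Kx)_b=\mathbb E_{a,S}\big[M(b,S)M(a,S)x_a\big],$$

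where the token $a\in[d]$ and the context $S\in[d]^{k-1}$ are independent and uniform. Its range $U$ is the span of the vectors $M(\cdot,S)$, so $M\in U^{\otimes k}$.

Call $M$ *$(r,\theta)$-regular* if $K$ has rank $r$ and its nonzero eigenvalues are at least $\theta$. Examples include XOR of any order and every fixed nonzero symmetric rule on finitely many latent token classes of fixed proportions.

**One round per feature.** For $i=1,\dots,r$, draw a fresh initialization and run (1) with $\lambda=0$ on the same training set. Project the token part of each permanent update orthogonally to $\hat v_1,\dots,\hat v_{i-1}$. Stop at the first cycle end at which the token weights have moved by at least $\delta\sigma$ in $\|\cdot\|$. Let $\hat v_i$ be this displacement, normalized to $\|\hat v_i\|=1$.

**Readout.** For $j\in[r]^k$, put $V_j=\hat v_{j_1}\otimes\cdots\otimes\hat v_{j_k}$. Predict with

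$$\widehat M=\sum_{j\in[r]^k}\Big(\frac1n\sum_ey_e(\operatorname{Sym}V_j)_e\Big)V_j,\tag{2}$$

where the inner sum runs over the training set and $\operatorname{Sym}$ averages over orderings.

**Theorem 2 (Tensor completion).** *Fix $k\ge3$, $r\ge1$, and $\theta,\eta\in(0,1]$. There are constants $\delta,C_0,C_1>0$ with the following property. Let $M$ be $(r,\theta)$-regular, $n\ge d^{k/2}(\log d)^{C_0}$, and $0<\alpha\le d^{-C_1}$. With high probability, every round stops within $d^{k-1}/\alpha$ steps. The learned features are within $o(1)$ of an orthonormal basis of $U$, and*

$$R(\widehat M)=R(M)+o(1).$$

Unbiased real observations in $[-1,1]$ reduce to this setting by randomized rounding.

### 3.3 The Same Recipe Fails Without the Descent Step

**Proposition 3 (Controls).** *In the setting of Theorem 1, take $\lambda=c_0d^{1-k}$ and make one of the following changes:*

1. *remove the temporary step, which gives ordinary training;*
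2. *replace it by an ascent step of the same radius;*
3. *keep T³ but use pure-noise labels, $\rho=0$.*

*With high probability, every iterate satisfies $\|w\|_\infty\le(\log d)^2/d$ and $R(f_w)=\frac12+o(1)$.*

With all other settings fixed, the descent step therefore separates learning the whole rule from learning nothing. The third case shows that the training set acts as its own validation set. The weights grow when the labels follow the rule and stay near zero when they do not. The proposition does not cover a retuned baseline (Appendix F).

## 4 WHAT THE TEMPORARY STEP COMPUTES

**A message along each minimal pair.** Write $w=\sigma x$, with $x_0=1$ for odd $k$. The initial predictions are tiny, so the temporary step is approximately $\eta y_e\hat u$, where

$$\hat u=\frac{\nabla f_w(e)}{\max\{\|\nabla f_w(e)\|_2,\epsilon\}}.$$

This step typically raises the weights of the support tokens from order $\sigma$ to order one. The query gradient at a token $b$ is proportional to the product of the query's other weights. It can have order one only if all of them were raised. This requires $e=S\cup\{a\}$ and $e'=S\cup\{b\}$.

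For such a pair, the negative query gradient at $b$ is, to leading order,

$$\eta^{q-1}y_ey_{e'}\,\psi(x_a;x_S),\qquad\psi(x_a;x_S)=\prod_{l\ne a}\hat u_l=\frac{x_a^{q-1}\prod_{l\in S}x_l^{q-2}}{\max\{\|\nabla f_x(e)\|_2,1\}^{q-1}}.\tag{3}$$

The product over $l\ne a$ runs over the other $q-1$ factors of $f(e)$. Since $q$ is even, $\psi$ is odd in $x_a$ and has the sign of $x_a$. Also $|\psi|\le1$. Token $b$ moves toward the sign of token $a$ if the two labels agree, and away from it otherwise.

**The controls.** The same calculation distinguishes the variants tested by Anonymous (2027).

| temporary step | order-one term, divided by $\eta^{q-1}$ |
|---|---|
| descent, tested on another example | $y_ey_{e'}\psi$ |
| ascent, tested on another example | $-y_ey_{e'}\psi$ |
| descent, tested on itself (gradient at $a$) | $y_e^2\psi=\psi$ |
| symmetric random direction | mean zero |
| none | $0$ |

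In self-testing the label cancels. The remaining term reinforces whatever sign the token already has.

**Why this saves data.** For XOR, the ordinary population gradient carries a signal of order $\langle v,x\rangle^{k-1}$, and $\langle v,x\rangle$ starts near $d^{-1/2}$. The average of (3) instead responds to a displacement $z\in U$ by a positive multiple of $Kz$. Every hidden direction is therefore linearly unstable.

Each token receives about $n^2/d^k$ messages. Once this number exceeds a power of $\log d$, the instability finishes before sampling noise moves the weights appreciably.

## 5 RELATED WORK

**Planted constraints and tensor completion.** Spectral and sum-of-squares algorithms reach $n\approx d^{k/2}$ (Feldman et al., 2015a; Barak & Moitra, 2016; Montanari & Sun, 2018). Bresler & Harbuzova (2026) review the current thresholds. Comparing examples that share a context, and deleting self-comparisons, are established ideas in this literature; see also Florescu & Perkins (2016). Damian et al. (2025) use a related pair statistic for Gaussian multi-index models. We do not improve these sample sizes. Our contribution is that a general-purpose gradient update forms such a statistic and exploits it without being designed to.

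**Local methods from a random start.** Nonconvex tensor-completion guarantees near this threshold begin with a spectral estimate (Jain & Oh, 2014; Cai et al., 2019; Liu & Moitra, 2020). In dense analogues, the known guarantees for plain gradient dynamics correspond to about $d^{k-1}$ examples (Ben Arous et al., 2020; 2021). Smoothing closes this gap for tensor PCA and single-index models (Anandkumar et al., 2017; Damian et al., 2023). Das & Schramm (2026) close it for tensor PCA with annealed and averaged Glauber dynamics. These works use dense observations. Our data reveal a vanishing fraction of the tensor, and Theorem 1 concerns the iterate itself.

**Temporary updates.** The query term of T³ is a first-order meta-gradient (Finn et al., 2017), usually analyzed by expanding in the inner step (Nichol et al., 2018). Our effect has order $\eta^{q-1}$ and is absent from the first-order expansion. Arnaboldi et al. (2024) show that two steps on the *same* example can help by transforming its label. That mechanism adds no information for binary labels.

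## 6 CONCLUSION

A temporary descent step, tested on another example, lets a network with about $d$ parameters compare tokens across $d^{k-1}$ contexts. This suffices to solve noisy XOR and complete low-rank tensors at the conjecturally optimal data exponent, from a random start and on one reused training set.

## REFERENCES

A. Anandkumar, Y. Deng, R. Ge, and H. Mobahi. Homotopy analysis for tensor PCA. *COLT*, 2017.

Anonymous. T³: Training-time testing for data-constrained pretraining. Submitted to *ICLR*, 2027.

L. Arnaboldi, Y. Dandi, F. Krzakala, L. Pesce, and L. Stephan. Repetita iuvant: Data repetition allows SGD to learn high-dimensional multi-index functions. arXiv:2405.15459, 2024.

B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

G. Ben Arous, R. Gheissari, and A. Jagannath. Algorithmic thresholds for tensor PCA. *Annals of Probability*, 2020.

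G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

G. Bresler and A. Harbuzova. Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016, 2026.

C. Cai, G. Li, H. V. Poor, and Y. Chen. Nonconvex low-rank tensor completion from noisy data. *NeurIPS*, 2019.

A. Damian, E. Nichani, R. Ge, and J. D. Lee. Smoothing the landscape boosts the signal for SGD. *NeurIPS*, 2023.

A. Damian, J. D. Lee, and J. Bruna. The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.

A. Das and T. Schramm. Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Part I: Glauber dynamics. arXiv:2610.16705, 2026.

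P. Erdős and P. Tetali. Representations of integers as the sum of $k$ terms. *Random Structures & Algorithms*, 1990.

V. Feldman, W. Perkins, and S. Vempala. Subsampled power iteration: A unified algorithm for block models and planted CSP's. *NeurIPS*, 2015a.

V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *STOC*, 2015b.

C. Finn, P. Abbeel, and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.

L. Florescu and W. Perkins. Spectral thresholds in the bipartite stochastic block model. *COLT*, 2016.

J. Friedman, J. Kahn, and E. Szemerédi. On the second eigenvalue in random regular graphs. *STOC*, 1989.

P. Jain and S. Oh. Provable tensor factorization with missing data. *NeurIPS*, 2014.

C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

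K. Kim, S. Kotha, P. Liang, and T. Hashimoto. Pre-training under infinite compute. arXiv:2509.14786, 2025.

P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.

A. Liu and A. Moitra. Tensor completion made practical. *NeurIPS*, 2020.

A. Montanari and N. Sun. Spectral algorithms for tensor completion. *Communications on Pure and Applied Mathematics*, 2018.

A. Nichol, J. Achiam, and J. Schulman. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.

J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

## OVERVIEW OF THE APPENDICES

Appendix A replaces the cycle by a perturbed flow. Appendix B bounds sampling noise uniformly over the weights, which permits unlimited data reuse. Appendix C proves escape from the random start. Appendix D proves Theorem 2, and Appendix E proves Theorem 1 and Proposition 3. Appendix F states the limits of the results.

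## A CONVENTIONS AND THE AVERAGED UPDATE

Constants $c,C$ may depend on $k,r,\theta,\eta,\rho$. Put

$$D=p^2d^k\asymp n^2/d^k\ge(\log d)^{2C_0}.$$

A quantity is *moderate* if it is bounded by a power of $\log d$ whose exponent does not depend on $C_0$. We write $L$ or $B$ for such bounds.

A quantity is *negligible* if it is at most $L(D^{-c}+d^{-c})$, with $c>0$ independent of $C_0$. We write $\kappa$ for such bounds. Moderate multiples and positive powers of negligible quantities are negligible. Only finitely many occur, so we choose $C_0$ last to make them all $o(1)$.

Let $N=(1+o(1))n$ be the realized sample size, and assign each cycle the duration $\alpha kn^2/(2d)$. Exchanging $e$ and $e'$ in the support term of (1) gives the averaged field and decay rate

$$F(w)=-\frac d{kn^2}\sum_{e\ne e'}\big[\nabla\ell_{e'}(w)+\nabla\ell_{e'}(\phi_e)\big],\qquad\bar\lambda=\frac{2dN(N-1)}{kn^2}\lambda\asymp d\lambda.\tag{4}$$

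The map $z\mapsto z/\max\{\|z\|_2,\epsilon\}$ is $1/\epsilon$-Lipschitz. On $\|w\|_\infty\le4$, each update field is therefore bounded by $d^C$ and is $d^C$-Lipschitz. A cycle has at most $d^{2k}$ steps, so it differs from one Euler step by at most $\alpha^2d^C$.

For $C_1$ large, the linear interpolation of the cycle ends consequently satisfies

$$\dot w=F(w)-\bar\lambda w+O(d^{-5k})\tag{5}$$

in the maximum norm. All iterates lie within $d^{-5k}$ of this path. In Theorem 2 the same holds with $F$ projected. Every path below stays in $\|w\|_\infty\le3$, so it suffices to study solutions of (5).

## B UNIFORM CONCENTRATION OVER PAIRS

Let $\mathcal P_j$ be the set of ordered training pairs with $|e\cap e'|=j$, for $0\le j\le k-1$. Let $\mathcal P_{j,b}$ contain those with $b\in e'$.

The *target* of a pair in $\mathcal P_{k-1}$ is the token in $e'\setminus e$. Each token is the target of $Z=p^2\binom{d-1}{k-1}(d-k)\asymp D$ pairs in expectation. Define

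$$Q_{bl}=Z^{-1}\,\#\{(e,e')\in\mathcal P_{k-1}\text{ with target }b\text{ and }l\in e\}.$$

By symmetry, $\mathbb EQ_{bl}\le C/d$.

A family of kernels $h(e,y_e,e',y_{e'})\in[-1,1]$ is *tame* if it is a $d^C$-Lipschitz image, in the supremum norm, of a subset of $[-d^C,d^C]^{Cd}$. Such a family has a $d^{-3k}$-net of size $\exp(Cd\log d)$.

**Lemma 4 (Pair sums).** *For any fixed tame family, the following hold with high probability.*

*(a) $|\mathcal P_{j,b}|\le CDd^{k-j-1}\log d$ for all $j,b$.*

*(b) For all $h$, the sum $\sum_{\mathcal P_{k-1}}h$ is within $\kappa Dd$ of its mean.*

*(c) If $k\ge4$, then for all $h,b$ and $j\le k-2$, the sum $\sum_{\mathcal P_{j,b}}h$ is within $\kappa Dd^{k-j-1}$ of its mean.*

*(d) $\|Q-\mathbb EQ\|_{\rm op}\le\kappa$.*

*Proof.* **Counts.** Put $\nu_j=pd^{k-j}$. By Chernoff's bound, every $j$-set lies in at most $C(\nu_j+\log d)$ examples. Each example then belongs to at most $\Delta_j=C(\nu_j+\log d)$ pairs of $\mathcal P_j$. If $\nu_j\ge1$, the bound $|\mathcal P_{j,b}|\le C\nu_1\Delta_j$ gives (a).

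If $\nu_j<1$, we use the disjointness argument of Erdős & Tetali (1990). The mean of $|\mathcal P_{j,b}|$ is at most $m=CDd^{k-j-1}$. The probability that it contains $t$ pairs sharing no example is at most $m^t/t!$. Take $t=\lceil10m\rceil$. Every pair meets a maximal disjoint family, so $|\mathcal P_{j,b}|\le2t\Delta_j$, which gives (a).

These counts fail with probability at most $d^{-10k}$. That event contributes negligibly to the expectations below.

**Decoupling.** Color all $k$-sets left or right independently and uniformly. A sum over distinct pairs is four times the average, over colorings, of its restriction $Y$ to pairs with $e$ left and $e'$ right. For a fixed coloring,

$$Y-\mathbb EY=\big(Y-\mathbb E[Y\mid\text{left}]\big)+\mathbb E\big[\,Y-\mathbb E[Y\mid\text{right}]\,\big|\,\text{left}\big].$$

Conditionally on the data of one side, $Y$ is a sum of independent terms indexed by the sets of the other side. By Jensen's inequality and symmetrization, it suffices to bound these sums with independent uniform signs $\varepsilon_i$ attached to their terms.

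**Scalar sums.** For a finite set $\mathcal A$ of vectors,

$$\mathbb E\max_{a\in\mathcal A}\Big|\sum_i\varepsilon_ia_i\Big|\le\sqrt{2\log(2|\mathcal A|)}\,\max_{a\in\mathcal A}\|a\|_2$$

(Boucheron et al., 2013). Here $|a_i|\le\Delta_j$, and $\sum_i|a_i|$ is at most the number of pairs in the sum. Apply the inequality to the net, and in (c) also to all $b$.

The expected deviation in (b), divided by $Dd$, is at most $L\sqrt{\Delta_{k-1}/D}$. The one in (c), divided by $Dd^{k-j-1}$, is at most $L\sqrt{\Delta_jd^{j+2-k}/D}$. Since $p=D^{1/2}d^{-k/2}$, both are at most $LD^{-1/4}$ in the stated ranges.

**The matrix.** For fixed $d\times d$ matrices,

$$\mathbb E\Big\|\sum_i\varepsilon_iA_i\Big\|_{\rm op}\le\sqrt{2\log(2d)}\,\max\Big\{\Big\|\sum_iA_iA_i^\top\Big\|_{\rm op},\Big\|\sum_iA_i^\top A_i\Big\|_{\rm op}\Big\}^{1/2}$$

(Tropp, 2015, Theorem 4.1.1). For $ZQ$, each $A_i$ is nonnegative with entry sum at most $k\Delta_{k-1}$. By (a) and the symmetry between $e$ and $e'$, the row and column sums of $\sum_iA_i$ are at most $LD$.

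Both variance matrices therefore have row sums, and hence norms, at most $L\Delta_{k-1}D$. The expected deviation in (d) is again at most $LD^{-1/4}$. Markov's inequality gives (b), (c), and (d). □

By (a), the pairs of overlap $j$ have total weight at most $Cd^{-j}\log d$ in each token coordinate of (4). We use this repeatedly.

Define the message field and its fluctuation by

$$\Phi(x)_b=\frac1Z\sum_{(S\cup\{a\},\,S\cup\{b\})\in\mathcal P_{k-1}}y_{S\cup\{a\}}\,y_{S\cup\{b\}}\,\psi(x_a;x_S),\qquad\mathcal N=\Phi-\mathbb E\Phi.$$

Up to $O(1/d)$ in each coordinate, $\mathbb E\Phi$ equals

$$\bar\Phi(x)_b=\mathbb E_{a,S}\big[M(b,S)M(a,S)\psi(x_a;x_S)\big].$$

Note that $\bar\Phi(x)\in U$ for every $x$. On $[-B,B]^k$, the function $\psi$ is $CB^{q-2}$-Lipschitz. Hence $\bar\Phi$ has a moderate Lipschitz constant on $[-B,B]^d$ whenever $B$ is moderate.

**Lemma 5 (The noise is small and varies slowly).** *Fix a moderate $B$. With high probability, all $x,x'\in[-B,B]^d$ satisfy $\|\Phi(x)\|_\infty\le C\log d$, $\|\mathcal N(x)\|\le\kappa$, and*

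$$\|\mathcal N(x)-\mathcal N(x')\|\le\kappa\|x-x'\|\quad\text{whenever }\|x-x'\|\ge1/d.$$

*Proof.* The first bound is Lemma 4(a). The second follows from Lemma 4(b), because $\|\mathcal N\|^2\le\|\mathcal N\|_\infty\sup_{\|z\|_\infty\le1}\langle z,\mathcal N\rangle$.

For the third we separate light and heavy coordinates, in the manner of Friedman et al. (1989). Put $t=\|x-x'\|$, take $\|z\|=1$, and let $A=\kappa^{-1/3}$ with $\kappa$ from Lemma 4. Write $z=z^{\rm l}+z^{\rm h}$ and $x-x'=\chi^{\rm l}+\chi^{\rm h}$. The heavy parts consist of the entries exceeding $A$ and $At$, respectively, in absolute value. Their mean absolute entries are at most $1/A$ and $t/A$. The point $x''=x'+\chi^{\rm l}$ lies in the box.

The kernel of $\langle z^{\rm l},\Phi(x'')-\Phi(x')\rangle$ is bounded by $LA^2t$. After division by this bound, these kernels form a tame family, since $t\ge1/d$. Lemma 4(b) gives

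$$|\langle z^{\rm l},\mathcal N(x'')-\mathcal N(x')\rangle|\le L\kappa A^2t.$$

Entrywise, $|\Phi(x)-\Phi(x'')|\le LQ|\chi^{\rm h}|$, and the same holds for $\mathbb E\Phi$ with $\mathbb EQ$. Lemma 4(d) and $\mathbb EQ_{bl}\le C/d$ give

$$|\langle z,\mathcal N(x)-\mathcal N(x'')\rangle|\le L(\kappa+1/A)t.$$

The same argument bounds $\langle z^{\rm h},\mathcal N(x'')-\mathcal N(x')\rangle$. The three terms sum to at most $L\kappa^{1/3}t$. □

## C ESCAPE FROM THE RANDOM START

Suppose that $i<r$ orthonormal features have been learned. Assume they have moderate maximum norm and lie within negligible distance of orthonormal vectors $v_1,\dots,v_i\in U$. Let $V$ be the orthogonal complement of $v_1,\dots,v_i$ in $U$.

**Lemma 6 (Escape).** *For a sufficiently small constant $\delta$, with high probability the next round stops within $d^{k-1}/\alpha$ steps. At that time its token weights satisfy*

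$$w/\sigma=g+u+\xi,\qquad u\in V,\quad\|u\|=\delta+o(1),\quad\|\xi\|\le\kappa,\quad\|w/\sigma\|_\infty\le L.$$

*For $i=0$, this also holds with any $0\le\lambda\le d^{1-k}$.*

### C.1 Reduction to the message field

Let $\mu=\mathbb E\,\partial_1\psi(G)$ for $G\sim\mathcal N(0,I_k)$. Gaussian integration by parts gives $\mu=\mathbb E[G_1\psi(G)]>0$. The other partial derivatives have mean zero, because they are odd in $G_1$.

Put $x=w/\sigma$ and suppose $\|x\|_\infty\le B$. Every query contains a token outside its support, so all predictions in (4) are $O(B\sigma)$. The contributions to $F_b$ are as follows.

- Minimal pairs with target $b$ contribute $\gamma\,(\Phi(x)_b+O(L\sigma))$ by (3), where $\gamma=\eta^{q-1}dZ/(kn^2)\asymp d^{1-k}$.
- Other minimal pairs leave one factor unraised and contribute at most $L\sigma d^{1-k}$.
- Pairs of overlap $j\le k-2$ contribute at most $Ld^{-j}\sigma^{k-1-j}\le Ld^{-k}$.

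Weight decay contributes at most $Ld^{-k}$. For odd $k$, the start token has drift at most $L\sum_{j\le k-1}d^{1-j}\sigma^{k-j}\le Ld^{-k}$.

Rescale time by $\tau=\gamma t/\sigma$, and consider $\tau\le\tau_*=2\log d/(\mu\theta)$. This horizon takes fewer than $d^{k-1}/\alpha$ steps. Over it, $x_0=1+O(L/d)$, which changes $\psi$ by $O(L/d)$. Writing $\Pi$ for the projection away from the learned features, we obtain

$$x'=\Pi\Phi(x)+O(L/d).\tag{6}$$

Assume $\|g\|_\infty\le\log d$. The bound $\|\Pi\Phi\|_\infty\le C\log d\,(1+\sum_{j\le i}\|\hat v_j\|_\infty)$ does not depend on $B$. For a large enough moderate $B$, the path therefore stays in $\|x\|_\infty\le B/2$, and (6) holds up to $\tau_*$.

Let $\Pi_V$ project onto $V$. Define $u$ by $u'=\Pi_V\bar\Phi(x)$ and $u(0)=0$, and put $\xi=x-g-u$. Then

$$\xi'=\Pi\mathcal N(x)+(\Pi-\Pi_V)\bar\Phi(x)+O(L/d).\tag{7}$$

The restriction of $\Pi-\Pi_V$ to $U$ has negligible norm. Lemma 5 thus gives $\|\xi\|\le\kappa$ up to $\tau_*$. It remains to show that $\|x-g\|$ reaches $\delta$ by then.

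### C.2 The mean field expands hidden directions

Every $z\in U$ equals $Kz'$ for some $z'$ with $\|z'\|\le\|z\|/\theta$. Since $|M|\le1$, this gives $\|z\|_\infty\le\|z\|/\theta$.

For $G\in\mathbb R^k$, define

$$\omega(G)=\sup\frac{|\psi(X)-\psi(X')-\nabla\psi(G)\cdot(X-X')|}{\|X-X'\|_\infty},$$

where the supremum is over distinct $X,X'$ within maximum distance $7\delta/\theta$ of $G$. The function $\psi$ is $C^1$ outside a closed null set, and its local Lipschitz constant grows polynomially. By dominated convergence, we can fix $\delta$ so that $\mathbb E\omega(G)\le\mu\theta^2/8$.

An average over tuples $(a,S)$ of distinct tokens, whose terms are functions of $(g_a,g_S)$ with bounded second moments, has variance $O(1/d)$. Indeed, disjoint tuples give independent terms. Apply this to $\omega$, and to each coordinate of the linear term below for a basis of $U$. With high probability, $g$ then has two properties:

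- the average of $\omega(g_a,g_S)$ is at most $\mu\theta^2/8+o(1)$;
- uniformly over $z\in U$, the vector whose $b$th entry is the average of $M(b,S)M(a,S)\,\nabla\psi(g_a,g_S)\cdot(z_a,z_S)$ is within $o(\|z\|)$ of $\mu Kz$.

Call $g$ *typical* if it has both properties and $\|g\|_\infty\le\log d$.

Let $x=g+u+\xi$ be a point of the path before it stops, so $\|u\|\le2\delta$. Let $z\in U$ with $\|z\|\le4\delta$. Only a negligible fraction of tuples contain a repeated token or a token with $|\xi_a|>\delta$. They contribute at most $\kappa\|z\|$ to $\bar\Phi(x)-\bar\Phi(x-z)$.

On every other tuple, both $x$ and $x-z$ lie within $7\delta/\theta$ of $g$. The linearization error there is at most $\omega(g_a,g_S)\|z\|/\theta$. For typical $g$, we conclude that

$$\|\bar\Phi(x)-\bar\Phi(x-z)-\mu Kz\|\le\tfrac14\mu\theta\|z\|.\tag{8}$$

### C.3 Few starting points fail to escape

The accumulated noise can be much larger than the initial overlap $d^{-1/2}$, and it depends on the path. We avoid estimating its direction by comparing two runs, an idea that Jin et al. (2017) use for strict saddles.

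Condition on the data and the earlier rounds, and fix a unit vector $v_*\in V$. Then $\langle g,v_*\rangle\sim\mathcal N(0,1/d)$. Call $g$ *stuck* if it is typical, $|\langle g,v_*\rangle|\le d^{-1/3}$, and its run has not stopped by $\tau_*$.

Suppose $g$ and $\tilde g$ are both stuck, and $g-\tilde g$ is a multiple of $v_*$ of norm at least $d^{-2/3}$. Write the difference of their paths as $z+\zeta$, where

$$z=g-\tilde g+u-\tilde u\in V,\qquad\zeta=\xi-\tilde\xi.$$

Neither run stops, so $\|z\|\le4\delta$ throughout.

Let $L_1\ge\mu\theta$ be a moderate Lipschitz bound for $\bar\Phi$, and put $\beta=\mu\theta/(4L_1)$. While $\|\zeta\|\le\beta\|z\|$, equation (8) and $\langle z,Kz\rangle\ge\theta\|z\|^2$ give

$$\|z\|'\ge\tfrac34\mu\theta\|z\|-L_1\|\zeta\|\ge\tfrac12\mu\theta\|z\|.$$

In particular, $\|z\|\ge d^{-2/3}$, and the two paths are at least $1/d$ apart. Equation (7) and Lemma 5 then give

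$$\|\zeta'\|\le\kappa\|z\|+L/d\le\tfrac12\beta\,\|z\|'.$$

Since $\zeta(0)=0$, integration yields $\|\zeta\|\le\frac12\beta\|z\|$. The condition therefore never fails. Hence $\|z(\tau_*)\|\ge d^{-2/3}e^{\mu\theta\tau_*/2}=d^{1/3}$, which contradicts $\|z\|\le4\delta$.

On every line parallel to $v_*$, the stuck points thus have diameter at most $d^{-2/3}$. The Gaussian coordinate along the line has density at most $\sqrt d$. By Fubini's theorem, $g$ is stuck with probability at most $d^{-1/6}$. This proves Lemma 6. □

## D PROOF OF THEOREM 2

Apply Lemma 6 to each round in turn. The new feature $(u+\xi)/\|u+\xi\|$ is orthogonal to the earlier ones by construction. It has moderate maximum norm and is within negligible distance of $u/\|u\|\in V$. The hypotheses of the lemma therefore hold for the next round. After $r$ rounds, the features are within negligible distance of an orthonormal basis of $U$.

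For fixed vectors of moderate maximum norm, each coefficient in (2) is a sum of independent terms. Its mean is $\mathbb E_{a\in[d]^k}[M(a)V_j(a)]+O(L/d)$. Bernstein's inequality and a net of size $\exp(Cd\log d)$ bound its deviation by $L\sqrt{d/n}$, uniformly over all such vectors. The bound therefore applies to the learned features.

Thus $\widehat M$ is within $o(1)$, in mean square, of the projection of $M$ onto the span of the $V_j$. Since $M\in U^{\otimes k}$, that projection is within $o(1)$ of $M$. Finally, $R(\widehat M)-R(M)$ is half the mean squared error over $k$-sets. □

## E GROWTH, CONVERGENCE, AND CONTROLS

Here $k\ge4$ is even. Multiplying $w_a$ by $v_a$ and $y_e$ by $\prod_{a\in e}v_a$ commutes with (1). We may therefore assume that $v=\mathbf 1$, so the labels are independent with mean $\rho$. The dynamics also commute with $w\mapsto-w$. Write

$$m=\langle w,\mathbf 1\rangle,\qquad H(s)=(s+1/d)^{k-1}.$$

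### E.1 The drift at every small scale

Let $a_j(w)=\mathbb E[y^j]\;\mathbb E\prod_{l\in J}\hat u_l$, where $\hat u$ is computed on a uniform $k$-set and $J$ is a uniform $j$-element subset of it. Define

$$\Gamma(w)=m^{k-1}+\sum_{j=0}^{k-1}\binom kj\frac{(k-1)!}{(k-1-j)!}\Big(\frac\eta d\Big)^jm^{k-1-j}a_j(w).\tag{9}$$

**Lemma 7 (Drift).** *Fix a moderate $B$, and allow $\rho\in[0,1]$ and either sign of $\eta$. With high probability, for all $s\in[d^{-3},d^{-1/2}]$ and all $w$ with $\|w\|_\infty\le Bs$,*

$$F(w)=\rho\,\Gamma(w)\mathbf 1+E_1+E_2,$$

$$\|E_1\|_\infty\le\kappa H(s),\qquad\|E_2\|\le\kappa d^{1-k},\qquad\|E_2\|_\infty\le Cd^{1-k}\log d.$$

*Proof.* In coordinate $b$ of (4), a pair of overlap $j$ has kernel at most $C(Bs)^{k-1-j}$. Divided by this bound, the kernels form a tame family. For $j\le k-2$, Lemma 4(c) bounds the fluctuation by $\kappa d^{-j}s^{k-1-j}\le\kappa H(s)$.

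Let $E_2$ be the fluctuation for $j=k-1$. Its kernel is bounded by a constant. Its two bounds follow from Lemma 4(a) and (b), as in Lemma 5.

It remains to compute the mean. All predictions are $O(Bs)$, so replacing residuals by labels costs at most $LsH(s)\le\kappa H(s)$. The mean becomes

$$\rho\,\mathbb E\Big[\prod_{l\in S}w_l+\prod_{l\in S}(w_l+\eta y_e\hat u_l)\Big],$$

where $S$ is a uniform $(k-1)$-set avoiding $b$, and $\hat u$ is supported on a uniform $k$-set $e$.

Expand the second product over the set $J\subset S\cap e$ of raised factors. There are $\binom kj$ subsets of $e$ of size $j$. Each one avoiding $b$ lies in $S$ with probability $(1+O(1/d))\,d^{-j}(k-1)!/(k-1-j)!$. The remaining factors have mean $m^{k-1-j}+O((Bs)^{k-1-j}/d)$. The event $b\in e$, which includes the excluded pair $e=e'$, contributes at most $LH(s)/d$. This gives (9). □

### E.2 Growth until every sign is correct

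The XOR rule is $(1,\rho^2)$-regular, and the first round of Theorem 2 is unmodified T³. By Lemma 6 and sign symmetry, there is a time $t_0$ at which

$$w=s_0\mathbf 1+\sigma g+\xi_0,\qquad s_0=(\delta+o(1))\sigma,\quad\|\xi_0\|\le\kappa\sigma,\quad\|\xi_0\|_\infty\le L\sigma.$$

For $t\ge t_0$, define $s$ and $\xi$ by

$$\dot s=\rho\Gamma(w)-\bar\lambda s,\qquad s(t_0)=s_0,\qquad w=s\mathbf 1+\vartheta\sigma g+\xi,\qquad\vartheta=e^{-\bar\lambda(t-t_0)}.$$

We claim that $\Gamma(w)\ge cH(s)$ while $s_0\le s\le d^{-1/2}$, $\|\xi\|/s$ is negligible, and $\|w\|_\infty/s$ is moderate. In this range $m=(1+o(1))s$. Let $A$ be a large constant.

- **If $s\ge A\sigma$,** then $\|w/s-\mathbf 1\|\le3/A$. On all but a small fraction of $k$-sets, every entry of $\hat u$ is close to $k^{-1/2}$. Hence $a_j\ge\rho k^{-j/2}/2$ for every $j$, and (9) gives the claim.
- **If $s\le A\sigma$,** every term of (9) except $j=k-1$ is $o(d^{1-k})$. The law of large numbers and the Lipschitz bound on $\psi$ give, uniformly in $s$ and $\vartheta$,
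$$a_{k-1}=\rho\,\mathbb E\psi\big(\vartheta G+(s/\sigma)\mathbf 1\big)+o(1).$$
The expectation is positive, because $\psi$ is odd in its first argument and has its sign. It is continuous on the compact set $\vartheta\in[0,1]$, $s/\sigma\in[\delta/2,A]$, so it is bounded below. This gives the claim.

We have $\bar\lambda s\le Cc_0d^{2-k}s\le Cc_0H(s)$. A small $c_0$ therefore ensures $\dot s\ge cH(s)$.

The remainder obeys $\dot\xi=-\bar\lambda\xi+E_1+E_2+O(d^{-5k})$. Dividing the bounds of Lemma 7 by $\dot s$ and integrating in $s$ gives

$$\|\xi\|\le\kappa s,\qquad\|\xi\|_\infty\le L\sigma+\kappa s+C\min\{s,1/d\}\log d.$$

The first and last terms in the second bound do not depend on $B$. For a large enough moderate $B$, these estimates keep the path strictly within the conditions of the claim.

Thus $s$ reaches $d^{-1/2}$ within time $C\int_0^\infty ds/H(s)\le Cd^{k-2}$. At that point $\|w-s\mathbf 1\|_\infty=o(s)$.

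### E.3 Convergence for all later times

Put $\zeta=\|w-m\mathbf 1\|_\infty$. Suppose $\zeta\le m/2$ and $\frac12d^{-1/2}\le m\le2$.

Overlapping pairs contribute at most $C\log d\sum_{j\ge1}d^{-j}m^{k-1-j}=o(m^{k-1})$ to each coordinate. Weight decay also contributes $o(m^{k-1})$. On disjoint pairs the temporary step has no effect. Lemma 4(c) with $j=0$ gives, uniformly,

$$\dot w_b=2\rho m^{k-1}-2\|w\|^{2k-2}w_b+o(m^{k-1}).$$

Since $m\le\|w\|\le m+\zeta$,

$$\dot m=2m^{k-1}\big[\rho-m^k(1+O(\zeta/m))+o(1)\big],\qquad\dot\zeta\le-2m^{2k-2}\zeta+o(m^{k-1}).\tag{10}$$

Let $m_*=\rho^{1/k}$. While $m\le m_*/2$ and $\zeta/m$ is small, we have $\dot m\ge\rho m^{k-1}$. Hence $d\zeta/dm\le o(1)$, which preserves $\zeta=o(m)$. The mean reaches $m_*/2$ within time $Cd^{(k-2)/2}$.

From then on, (10) keeps $m$ in $[m_*/2,2]$ and contracts $\zeta$ at a constant rate, up to an $o(1)$ forcing. Thus $\zeta=o(1)$ forever. The first equation gives $m=m_*+o(1)$ after a further time $\log d$, and at all later times.

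The total time is $O(d^{k-2})$, which is $O(d^{k-1}/\alpha)$ steps. All predictions are then $\rho+o(1)$. This proves Theorem 1. □

### E.4 Proof of Proposition 3

Now $\bar\lambda\asymp d^{2-k}$.

For ordinary training, Lemma 4(a) gives $\|F(w)\|_\infty\le C\log d\,\|w\|_\infty^{k-1}$ when $\|w\|_\infty\le1$. At $\|w\|_\infty=\sigma\log d$, this is $o(\bar\lambda\|w\|_\infty)$. The path starts below that level and never crosses it.

For the other two cases, apply Lemma 7 at scale $1/d$ with $B=\log^2d$. Define $\dot s=\rho\Gamma(w)-\bar\lambda s$ with $s(0)=0$, and put $\xi=w-s\mathbf 1$. While $\|w\|_\infty\le B/d$, integrating the damped equation for $\xi$ gives

$$\|\xi\|\le\kappa/d,\qquad\|\xi\|_\infty\le C\log d/d.$$

If $\rho=0$, then $s$ stays at zero.

For ascent, replace $\eta$ by $-\eta$ in (9). At $s=c/d$, we have $\|w/s-\mathbf 1\|=o(1)$. The term $j=k-1$ is then negative and of order $d^{1-k}$, since $k-1$ is odd. The other terms total $O(c\,d^{1-k})$. For a small constant $c$, it follows that $\dot s<0$ there. By symmetry, $\dot s>0$ at $s=-c/d$.

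In both cases $|s|\le c/d$ and $\|w\|_\infty\le C\log d/d$ for all time. The predictions vanish uniformly, so the risk is $\frac12+o(1)$. □

## F INTERPRETATION AND SCOPE

**Scope of the comparison.** Proposition 3 holds all hyperparameters fixed, as an ablation does. Its ordinary baseline fails because weight decay traps a small initialization. We do not prove a sample lower bound for ordinary training with retuned hyperparameters and unlimited passes. The self-testing and random-direction rows in Section 4 describe the leading term at small weights and are not convergence theorems. Optimality of the exponent $k/2$ rests on the conjectured hardness of noisy XOR.

**Limits of the model.** The proofs use single-example halves, uniformly sampled token sets, multiplicative embeddings, and an initialization scale matched to the normalization floor. We have not optimized the polynomial running time or the power of the logarithm. Theorem 2 adds projection, stopping, and a readout to T³. Convergence of the unmodified iterate is proved for XOR of even order. The results show what testing on other examples can achieve, but not that this mechanism causes the gains measured in Transformers.
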